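# The Linear Multiple Choice Knapsack Problem with Several Rows and Separately Preprocessed Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear multiple choice knapsack problem with a fixed number of knapsack rows and $K$ arbitrary multiple choice sets, each preprocessed without knowledge of the others. Let $J_k$ be the size of the $k$th set and let $L=\sum_k\log J_k$. For every fixed $\varepsilon>0$, a randomized algorithm finds an exact optimum in expected time $O(K^\varepsilon L)$, reading an expected $O(L)$ words of the stored data. Thus it reads about as much as one binary search in each set, which is optimal for pointer structures. The preprocessing is polynomial, and takes $O(J_k^{1+\varepsilon})$ steps per set when there are two rows.

## I. Introduction

The problem treated in this paper is

$$\text{(dMCK)}\qquad \text{Minimize}\ \sum_{j\in N}c_jx_j$$

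$$\text{subject to}\quad \sum_{j\in N}a_jx_j=a_0,\qquad \sum_{j\in J_k}x_j=1\ \ (k\in K),\qquad x\ge0,$$

where $a_0,a_j\in\mathbb R^d$ and the sets $J_k$ partition $N$. As in Zemel [18], $N$, $K$ and $J_k$ also denote cardinalities, $J_{max}=\max_kJ_k$, and $\log x$ means $\max\{1,\log_2x\}$. A simple bounded variable counts as a set of size two.

For $d=1$, the algorithm of [18] has two phases. Phase I finds the lower convex boundary of each set separately. Phase II brings the sets together by turning the edges of these boundaries into the variables of a knapsack problem. The last section of [18] observes that Phase II need not read most of its input: $O(K\log^2(N/K))$ steps suffice.

For $d\ge2$ this transformation is not available. Bounded variables generate polytopes with centrally symmetric faces, while the lower boundary of a set may consist of triangles. The division into phases still makes sense, however, whenever the same sets recur in different combinations. This raises the following question. *If Phase I may prepare each set in any way, but must treat it in isolation, how much of the prepared data does Phase II have to read?* We show that the answer is of order

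$$L=\sum_{k\in K}\log J_k .$$

We allow the columns to change linearly between the phases. Phase I sees points $p_j\in\mathbb R^D$, $j\in J_k$. Phase II receives $K$ prepared sets, the vector $a_0$, and matrices $B_k$ which define $(a_j,c_j)=B_kp_j$. The basic case is $D=d+1$ with each $B_k$ the identity. Arithmetic operations, comparisons and random draws on real numbers have unit cost. No general position is assumed.

**Theorem 1.** *Fix $d\ge1$, $D\ge2$ and $\varepsilon>0$.*

*(i) Phase I processes each set deterministically in time and space $O((J_k+F_k)^{\lfloor D/2\rfloor+\varepsilon})$, where $F_k$ is the number of facets of its convex hull. For $D\le3$ this is $O(J_k^{1+\varepsilon})$.*

*(ii) For any number $K$ of sets so prepared, Phase II returns the positive components of an optimal solution together with optimal multipliers, or proves infeasibility. It never errs. In expectation it reads $O(L)$ stored words and takes $O(K^\varepsilon L)$ steps.*

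Without preprocessing, the problem takes linear time, by Dyer [10] for $d=1$ and Zemel [19] for fixed $d$. With preprocessing, one can apply multidimensional parametric search, as Cslovjecsek et al. [6] do for block structured programs. The time and the number of reads are then $K$ times a polylogarithmic factor, in which the power of $\log J_{max}$ grows with $d$. Theorem 1 improves the number of reads for every $K$. It improves the time when $K$ is at most a fixed power of $\log J_{max}$. For much larger $K$, parametric search may need fewer arithmetic steps.

The closest geometric result is that of Barba and Langerman [2]. Improving on Dobkin and Kirkpatrick [7], they test two separately preprocessed polytopes for intersection in logarithmic time, using only linear space in three dimensions. This is the feasibility problem for $K=2$.

Our concern is unbounded $K$, where (dMCK) is a linear program over a *sum* of $K$ polytopes. Over an *intersection* of polytopes, as in Eppstein [11], a bounded number of constraints determines the optimum. Over a sum, every polytope takes part. Accordingly, Clarkson's reweighting method [5], applied directly to the dual of (dMCK), gives a bound quadratic in $K$.

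To obtain linear dependence we approximate each set from inside and from outside, and optimize over mixtures of the two approximations. This lets us pick one set whose refinement is useful with probability independent of $K$ (Proposition 4). Inner and outer approximations are also used in [2]. Dong et al. [9] use them to choose which term of a convex sum to query, obtaining approximate solutions at a cost that depends on the accuracy.

Section II describes Phase I and Section III describes Phase II. Section IV gives the lower bound and a version for unbounded $d$.

## II. The Transformation

Say that $y\in\mathbb R^q$ *violates* $f\in\mathbb R^q$ if $f\cdot y<0$. We represent a point $z$ by $(z,1)$ and a halfspace $\{z:\lambda\cdot z\le t\}$ by $(-\lambda,t)$, allowing $\lambda=0$. Violation then means that the point lies outside the halfspace.

Let $H$ be a set of $n$ vectors in $\mathbb R^q$ and let $0<\gamma<1$. A *$\gamma$-monitor of length $T$* for $H$ is a deterministic procedure with $T$ steps. In each step it displays a subset of $H$, of size bounded independently of $n$. It is then given an arbitrary vector which violates no displayed member. It must guarantee that each member of $H$ is violated in at most $\gamma T$ steps.

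Phase I transforms each set into two monitors. We use the following standard facts, with $q$ fixed.

* **(F1)** Given $n$ weighted vectors and $r\ge2$, one can find in time $nr^{O(1)}$ a *$(1/r)$-net* of size $O(r\log r)$. This is a subset such that a vector violating none of its members violates at most a fraction $1/r$ of the total weight [14], [16].
* **(F2)** Given a list of $T$ vectors and a constant $\beta>0$, one can find in time $O(T)$ a sublist of bounded size such that, for every $f$, the fractions of the list and of the sublist violating $f$ differ by at most $\beta$ [16].
* **(F3)** A list of $n$ points in $\mathbb R^q$ has a *centerpoint* in its convex hull: every closed halfspace containing it contains at least $n/(q+1)$ of the points.
* **(F4)** A pointed cone defined by $n$ inequalities can be triangulated into $O(n^{\lfloor(q-1)/2\rfloor})$ simplicial cones [4]. After polynomial preprocessing, a piece containing a given vector can be found in time $O(\log n)$ [8].

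The first proposition is the reweighting argument of [5], arranged so that it can be tabulated.

**Proposition 1.** *Fix $q$ and $\gamma$. For every $T\ge(2/\gamma)\log n$, $H$ has a $\gamma$-monitor of length $T$ which takes $O(n)$ time per step. It can be tabulated in time $n2^{O(T)}$, after which a step takes constant time.*

**Proof.** Begin with unit weights. In each step display a $(\gamma/4q)$-net. The vectors violating no displayed member form a cone with a bounded number of generators. Write the given vector as a nonnegative combination of at most $q$ generators. Double the weight of every member of $H$ violated by one of these generators.

The total weight grows by a factor of at most $1+\gamma/4\le2^{\gamma/2}$. Every member violated by the given vector is doubled. Hence a member violated $V$ times satisfies $2^V\le n2^{\gamma T/2}$, and so $V\le\gamma T$.

The new weights depend on the given vector only through the generators chosen. All possible runs therefore form a tree of bounded degree and depth $T$, which can be stored. Q.E.D.

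The next proposition condenses a run into a few vectors. It adapts the centerpoint construction of weak nets [1].

**Proposition 2.** *Fix $q$ and $0<\eta<1$, and put $\beta=\eta/(5q+5)$. Given $y_1,\dots,y_T\in\mathbb R^q$, one can find in time $O(T)$ a nonempty set $Y$ of at most $A=A(q,\eta)$ of their convex combinations such that, for every $f\in\mathbb R^q$:*

*(i) if at most $\beta T$ of the $y_t$ violate $f$, then no member of $Y$ does;*

*(ii) if at least $\eta T$ of the $y_t$ violate $f$, then some member of $Y$ does.*

**Proof.** Let $Z$ be the sublist of (F2). Let $Y$ contain one centerpoint of each sublist of $Z$ with at least $\eta|Z|/2$ entries.

In case (ii), the entries of $Z$ which violate $f$ form such a sublist, and their centerpoint violates $f$. Conversely, if a member of $Y$ violates $f$, then by (F3) so does a fraction at least $\eta/(2q+2)>2\beta$ of $Z$. By (F2) this is impossible in case (i). Q.E.D.

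We now reduce the size of the table, using a tree of subsets of the kind introduced in [4].

**Proposition 3.** *Fix $q\ge3$, $\gamma$ and $\varepsilon$, and let $\nu=\lfloor(q-1)/2\rfloor$. In time and space $O(n^{\nu+\varepsilon})$ one can construct a $\gamma$-monitor for $H$ of length $O(\log n)$ which takes constant amortized time per step.*

**Proof.** Take $\beta$ and $A$ from Proposition 2 with $\eta=\gamma/2$. Let $r=\max\{2,n^\delta\}$, where the constant $\delta$ is chosen below.

*The tree.* The root is $H$. Each node is a subset $G\subseteq H$ and has a sample $G'\subseteq G$. If $|G|\le r$, the node is a leaf and $G'=G$. Otherwise $G'$ consists of a $(1/qr)$-net of $G$ and a maximal linearly independent subset of $G$.

In the second case, the vectors in the span of $G$ which violate no member of $G'$ form a pointed cone. Triangulate and preprocess it by (F4). Vectors outside the span will be replaced by their orthogonal projections, which violate the same members of $G$. Each piece of the triangulation gives a child, consisting of the members of $G$ violated by one of its generators. A child has at most $|G|/r$ members.

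At every node tabulate a $\beta$-monitor for $G'$, using a common length $T_0=\Theta(\log r)$.

Nodes of depth $i\ge1$ occur only if $r^i<n$, so the depth is less than $1/\delta$. At depth $i$ there are $(O(r\log r))^{\nu i}$ nodes, each of size at most $n/r^i$. The number of nodes and their total size are therefore $n^\nu(\log n)^{O(1)}$. The work at a node is $O((|G|+1)r^\kappa)$, where $\kappa$ depends only on $q$ and $\gamma$. Choosing $\delta=\varepsilon/2\kappa$ gives the stated bound.

*The run.* There are $E=\lceil2/(\gamma\delta)\rceil$ periods of $T_0$ steps. Initially only the root is active. During a period every active node runs its table from the beginning, and we display the union of their displays.

At the end of the period apply Proposition 2 to the vectors received. By (i), no $y\in Y$ violates a member of the sample of an active node. For each active nonleaf node and each $y\in Y$, locate a piece containing $y$ and activate the corresponding child. Active nodes remain active. There are never more than $(1+A)^E$ of them, so the displays have bounded size and a period takes $O(T_0)$ time.

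Fix $f\in H$ and suppose it is violated at least $\gamma T_0/2$ times in some period. By (ii), some $y\in Y$ violates $f$. Let $G$ be a deepest active node containing $f$. Then $f\notin G'$, so $G$ is not a leaf, and the child activated for $y$ contains $f$. Hence there are at most $1/\delta$ such periods. In all, $f$ is violated at most $T_0/\delta+\gamma ET_0/2\le\gamma ET_0$ times. Q.E.D.

**Phase I.** For the set $J_k$, compute a bounding box and a list of inequalities describing the convex hull of the $p_j$ [3]. Equations are written as pairs of inequalities. Apply Proposition 3, with $q=D+1$, once to the points and once to the inequalities. The constant $\gamma$ is specified in (4) below and depends only on $d$, $D$ and $\varepsilon$. This proves Theorem 1(i).

Let $T_k=O(\log J_k)$ bound the lengths of the two monitors. We restart a monitor whenever its run ends. An unfinished run could be completed with zero vectors, so in $M$ steps any one member is violated at most

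$$\gamma(M+T_k)\quad\text{times.}\tag{1}$$

The point monitor also maximizes a linear function $\mu\cdot p_j$ over $J_k$ in time $O(\log J_k)$. Start with any point, and in each step supply the halfspace $\mu\cdot p\le t$, where $t$ is the best value seen so far, including the current display. In some step of the run a maximizer is not violated, and then $t$ is the maximum.

## III. The Algorithm

Put $m=d+1$, $P_k=\operatorname{conv}\{B_kp_j:j\in J_k\}\subseteq\mathbb R^m$ and $P=\sum_kP_k$. Write $\sigma(Q,\lambda)=\max_{z\in Q}\lambda\cdot z$.

The main task is the following. We are given points $v_k\in P_k$, with sum $v$, and a direction $e\ne0$. We seek

$$\tau^*=\max\{\tau:v+\tau e\in P\}.$$

By linear programming duality there is a vector $\lambda^*$ with $\lambda^*\cdot e=1$ and $\sigma(P,\lambda^*)=\lambda^*\cdot v+\tau^*$. We call it a *multiplier* of the ray in $P$. For the analysis, fix $\lambda^*$ and a representation $v+\tau^*e=\sum_kp_k^*$ with $p_k^*\in P_k$. Each $p_k^*$ then maximizes $\lambda^*$ over $P_k$.

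The sets will be the leaves of a tree. For a node $u$, let $P_u$, $v_u$ and $p_u^*$ be the sums over the leaves below it. A *bracket* for $u$ is a pair of polytopes with

$$v_u\in Q_u^0\subseteq P_u\subseteq Q_u^1 .$$

Define $Q_u^\theta=(1-\theta)Q_u^0+\theta Q_u^1$. These polytopes increase with $\theta\in[0,1]$.

A *message of order $\theta$* to $u$, where $0<\theta\le1/3$, consists of a halfspace $\lambda\cdot z\le t$ containing $Q_u^\theta$ and a point $y\in Q_u^{1-\theta}$. The halfspace is a *hit* if $\lambda\cdot p_u^*>t$. The point is a *hit* if $\lambda^*\cdot y>\lambda^*\cdot p_u^*$. The message is a hit if either part is. A single part can always be completed to a message by adding the whole space or the point $v_u$.

The algorithm cannot recognize hits. It can nevertheless pass them from a sum to one of its terms, with a loss independent of the number of terms.

**Proposition 4.** *Let the children $s$ of $u$ have brackets, and put $S^\theta=\sum_sQ_s^\theta$. Suppose we are given a halfspace containing $S^\theta$, or a point of $S^{1-\theta}$. Using only this object and the brackets, one can choose a random child and a message of order $\theta/2$ to it. If the given object is a hit for $u$, the new message is a hit with probability at least $\theta/2m$.*

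**Proof.** (a) Suppose the halfspace $\lambda\cdot z\le t$ is given. Let

$$l_s=\sigma(Q_s^0,\lambda),\qquad U_s=\sigma(Q_s^1,\lambda)-l_s,\qquad U=\sum_sU_s .$$

Choose $s$ with probability $U_s/U$, or arbitrarily if $U=0$. Send it the halfspace $\lambda\cdot z\le l_s+\theta U_s/2$.

Let $C$ be the set of children for which this would be a hit. The quantity $\lambda\cdot p_s^*-l_s$ is at most $U_s$ for every $s$, and at most $\theta U_s/2$ for $s\notin C$. Also $t\ge\sum_sl_s+\theta U$. If the given halfspace is a hit, then

$$\theta U<\sum_s(\lambda\cdot p_s^*-l_s)\le\sum_{s\in C}U_s+\theta U/2 .$$

Thus $U>0$, and $C$ has probability greater than $\theta/2$.

(b) Suppose the point $y$ is given. Write $y=\sum_sy_s$, where

$$y_s=z_s+(1-\theta)w_s,\qquad z_s\in Q_s^0,\qquad z_s+w_s\in Q_s^1 .$$

If child $s$ is chosen, it receives the point $y_s+\theta w_s/2\in Q_s^{1-\theta/2}$. Again let $C$ be the set of children for which this would be a hit. Put

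$$\omega_s=\lambda^*\cdot w_s,\qquad \Omega=\sum_s|\omega_s|,\qquad g_s=\lambda^*\cdot(y_s-p_s^*).$$

Since $z_s\in P_s$, we have $g_s\le(1-\theta)\omega_s$ for every $s$. For $s\notin C$ we also have $g_s\le-\theta\omega_s/2$. These two bounds give $g_s\le-\theta|\omega_s|/2$ for $s\notin C$. If $y$ is a hit, it follows that

$$0<\sum_sg_s\le\sum_{s\in C}|\omega_s|-\theta\Omega/2 .\tag{2}$$

In particular $\Omega>0$. It now suffices to choose each $s$ with probability at least $|\omega_s|/(m\Omega)$, without knowing $\lambda^*$. This is an instance of sensitivity sampling [15], and we give an explicit distribution.

If all $w_s$ vanish, choose arbitrarily. Otherwise let $r\le m$ be the dimension of their span, and measure volume in that span. Let $Z=\sum_s[0,w_s]$, let $Z_s$ be the same sum with the term $s$ omitted, and put

$$\pi_s=1-\operatorname{vol}Z_s/\operatorname{vol}Z .$$

The volume of $Z$ is the sum of the absolute determinants of all $r$-subsets of the $w_s$ [17]. Hence $\sum_s\pi_s=r$, and we choose $s$ with probability $\pi_s/r$.

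Suppose $\omega_s\ne0$. A line parallel to $w_s$ which meets $Z$ does so in a segment of some length $\ell\|w_s\|$. It meets $Z_s$ in a segment of length $(\ell-1)\|w_s\|$. The function $\lambda^*\cdot z$ varies by $\Omega$ over $Z$, so $\ell|\omega_s|\le\Omega$. On each such line $Z_s$ therefore misses at least a fraction $|\omega_s|/\Omega$ of $Z$. Integration gives $\pi_s\ge|\omega_s|/\Omega$. By (2), $C$ has probability at least $\theta/2m$. Q.E.D.

Applying Proposition 4 to all $K$ sets at once would suffice for the bound on reads. To save time as well, we use a tree with all leaves at depth $h$ and at most $b=\lceil K^{1/h}\rceil$ children per node. The constant $h$, chosen below, depends only on $d$ and $\varepsilon$.

Messages at depth $i$ have order $\theta_i=2^{-i}/3$. Define successively

$$\rho_0=\frac1{4m+2},\qquad \eta_i=\frac{\rho_i}8,\qquad \rho_{i+1}=\frac{\theta_i\rho_i}{8mA_i},\tag{3}$$

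where $A_i$ and $\beta_i$ are the constants of Proposition 2 for $q=m+1$ and $\eta=\eta_i$. The constant used in Phase I is

$$\gamma=\rho_h/(8D+4).\tag{4}$$

None of these constants depends on $K$. With $T=O(\log b)$ as specified below, put

$$M_h=\sum_kT_k+\lceil4K/\rho_h\rceil=O(L),\qquad M_i=T^{h-i}M_h .$$

**Algorithm RAY**

1. *Leaves.* Leaf $k$ runs its two stored monitors. Let $\Pi$ be the part of its bounding box which satisfies the displayed inequalities. Its bracket is $Q_k^1=B_k\Pi$, with $Q_k^0$ the convex hull of $v_k$ and the images of the displayed points. On receiving a message $(\lambda,t,y)$, it gives the halfspace $\lambda\cdot B_kp\le t$ to the point monitor, and a preimage of $y$ in $\Pi$ to the inequality monitor.

2. *Other nodes.* A node $u$ of depth $i<h$ works in rounds of $T$ messages. During a round the brackets of its children do not change. Let $\theta=\theta_i$ and let $S^\theta$ be as in Proposition 4.

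   (a) At the start of a round, set up two untabulated $\beta_i$-monitors of length $T$, by Proposition 1. One is for the vertices of $S^\theta$. The other is for a list of inequalities describing $S^{1-\theta}$.

   (b) In each step, write every displayed vertex as $(1-\theta)z^0+\theta z^1$ with $z^0\in S^0$ and $z^1\in S^1$. Let $Q_u^0$ be the convex hull of $v_u$ and these points $z^0$. Define $Q_u^1$ by the inequalities $\lambda\cdot z\le\sigma(S^1,\lambda)$, where $\lambda$ ranges over the displayed normals, the coordinate vectors and their negatives. Give the halfspace of the incoming message to the first monitor and its point to the second.

   (c) At the end of the round, choose by a fair coin either the $T$ halfspaces or the $T$ points received. Apply Proposition 2 to them with $\eta=\eta_i$, and choose a member of $Y$ uniformly. Use Proposition 4 to send one message to one child.

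3. *The root.* Repeat the following $M_0$ times. For the current bracket $Q$ of the root, find the largest $\tau'$ and $\tau''$ with $v+\tau'e\in Q^{1/3}$ and $v+\tau''e\in Q^{2/3}$, and corresponding multipliers $\lambda'$ and $\lambda''$. Record the pair
$$\bigl(\lambda'',\ \sigma(Q^1,\lambda'')-\lambda''\cdot v\bigr).$$
Send the root the halfspace $\lambda'\cdot z\le\lambda'\cdot v+\tau'$ and the point $v+\tau''e$.

4. Return a recorded pair $(\lambda,\tau)$ with $\tau$ smallest.

We first check that the monitors receive admissible vectors. At a leaf this follows from $Q_k^0\subseteq Q_k^\theta$ and $Q_k^{1-\theta}\subseteq Q_k^1$. At any other node,

$$Q_u^0\subseteq S^0\subseteq P_u\subseteq S^1\subseteq Q_u^1 .$$

Thus $Q_u^\theta$ contains the displayed vertices. For a displayed normal $\lambda$ we have $\sigma(Q_u^{1-\theta},\lambda)\le\sigma(S^{1-\theta},\lambda)$, so $Q_u^{1-\theta}$ satisfies the displayed inequalities. Finally, by Proposition 2(i), the object chosen in 2(c) is a halfspace containing $S^\theta$ or a point of $S^{1-\theta}$, as Proposition 4 requires.

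**Proposition 5.** *Algorithm RAY reads $O(L)$ stored words and takes $O(K^\varepsilon L)$ steps. Its output always satisfies $\lambda\cdot e=1$ and $\sigma(P,\lambda)\le\lambda\cdot v+\tau$. With probability at least $1-\rho_0$ it is exact, that is, $\tau=\tau^*$.*

**Proof.** *Effort.* Only the leaves read stored data. Together they receive at most $M_h=O(L)$ messages, each handled in constant amortized time.

Every bracket has a bounded number of vertices. A sum of $O(b)$ such polytopes in $\mathbb R^m$ has $O(b^{m-1})$ vertices and can be constructed in polynomial time [12]. Hence every operation in steps 2 and 3 takes $O(b^\kappa)$ time, where $\kappa$ depends only on $m$. In particular, some $T=O(\log b)$ satisfies the hypothesis of Proposition 1 at all nodes.

There are $O(K)$ nodes and $O(M_0)$ messages, so the total time is $O(Lb^\kappa\log^hb)$. With $h=\lceil2\kappa/\varepsilon\rceil$ this is $O(K^\varepsilon L)$.

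*Correctness.* Since $P\subseteq Q^1$, every recorded pair satisfies the stated inequality, and so has $\tau\ge\tau^*$.

A message to the root is a hit exactly when $\tau'<\tau^*$ or $\tau''>\tau^*$. We always have $\tau'\le\tau''$. Thus if a message is not a hit, then $\tau'=\tau''=\tau^*$. In that case $v+\tau''e\in Q^{1/3}$, so $\sigma(Q^{1/3},\lambda'')=\sigma(Q^{2/3},\lambda'')$. The function $\theta\mapsto\sigma(Q^\theta,\lambda'')$ is affine, hence constant, and the value recorded is $\tau^*$. The algorithm can therefore be inexact only if all $M_0$ messages to the root are hits.

Let $X_i$ be the number of hits received at depth $i$. By Markov's inequality it suffices to prove $\mathbb EX_0<\rho_0M_0$. We claim that for $i<h$,

$$\mathbb EX_i\ge\rho_iM_i\quad\Longrightarrow\quad\mathbb EX_{i+1}\ge\rho_{i+1}M_{i+1}.\tag{5}$$

At depth $i$, at most $M_{i+1}$ rounds are completed and at most $K$ are left unfinished. Call a completed round *rich* if at least $2\eta_iT$ of its messages are hits, and let $R_i$ count the rich rounds. Then

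$$X_i\le T(R_i+2\eta_iM_{i+1}+K).$$

Each of the last two terms in parentheses is at most $\rho_iM_{i+1}/4$. The hypothesis of (5) thus gives $\mathbb ER_i\ge\rho_iM_{i+1}/2$.

In a rich round at $u$, at least $\eta_iT$ of the halfspaces or at least $\eta_iT$ of the points are hits. Being a hit means violating a fixed vector, namely $(p_u^*,1)$ or $(-\lambda^*,\lambda^*\cdot p_u^*)$. Condition on everything up to the random choices in 2(c). By Proposition 2(ii), the object chosen there is a hit with probability at least $1/(2A_i)$. By Proposition 4, the outgoing message is a hit with probability at least $\theta_i/(4mA_i)$. Summing over the rounds and using (3) proves (5).

It remains to count hits at the leaves. The point $p_k^*$ is a convex combination of the images of at most $D+1$ fixed points $p_j$. A halfspace which is a hit excludes one of them. By duality, the inequality $\lambda^*\cdot B_kp\le\lambda^*\cdot p_k^*$ is implied by at most $D$ fixed inequalities of the stored list. The preimage of a point which is a hit violates one of them. By (1) and (4),

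$$X_h\le(2D+1)\gamma\Bigl(M_h+\sum_kT_k\Bigr)\le\rho_hM_h/2 .$$

In view of (5), this rules out $\mathbb EX_0\ge\rho_0M_0$. Q.E.D.

**Proof of Theorem 1(ii).** Call a sum of columns, one from each set, a *choice*. By the last remark of Section II, a choice maximizing a given linear function can be found in $O(L)$ steps. We first show how to express a point $z$ as a convex combination of choices, following the constructive proof of Carathéodory's theorem [13].

Put $z^0=z$ and $\mu^0=0$. For $i=0,\dots,m$, find a choice $v^i$ maximizing $\mu^i$. If $v^i=z^i$, stop successfully. Otherwise report failure if $i=m$, and if $i<m$ run RAY from $v^i$ with $e=z^i-v^i$, obtaining $(\lambda,\tau)$.

* If $\tau<1$ and $i=0$, stop: $\lambda$ proves that $z\notin P$.
* If $\tau<1$ and $i>0$, report failure.
* If $\tau\ge1$, continue with $z^{i+1}=v^i+\tau e$ and $\mu^{i+1}=\mu^i+\lambda$.

In the last case $z^i$ lies between $v^i$ and $z^{i+1}$. A successful stop therefore always gives a valid representation of $z$.

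Suppose all calls of RAY are exact. If $z\notin P$, the first call proves it. If $z\in P$, let $\Phi_i$ be the face of $P$ maximizing $\mu^i$, and assume inductively that $z^i\in\Phi_i$. Then $\tau\ge1$. The point $z^{i+1}\in P$ lies on a line through two points of $\Phi_i$, so it belongs to $\Phi_i$. It also maximizes $\lambda$ over $P$. Hence $\Phi_{i+1}$ consists of the common maximizers of $\mu^i$ and $\lambda$. It contains $z^{i+1}$ but not $v^i$, so its dimension is smaller than that of $\Phi_i$. The procedure thus succeeds after at most $m$ calls.

Phase II now has three steps.

1. With all costs replaced by zero, apply this procedure to $(a_0,0)$. Unless it fails, we obtain a proof of infeasibility or a feasible solution $x^0$, whose true cost we call $c^0$.
2. Restore the costs. Run RAY with $v_k=\sum_{j\in J_k}x_j^0(a_j,c_j)$ and $e=(0,\dots,0,-1)$. The first $d$ components of $\lambda$ are multipliers proving that every feasible solution costs at least $c^0-\tau$.
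3. Apply the procedure to $(a_0,c^0-\tau)$. A representation of this point is an optimal solution.

If we obtain neither an optimal solution nor, in step 1, a proof of infeasibility, we start again. An attempt calls RAY at most $2m+1$ times, so it fails with probability at most $(2m+1)\rho_0=1/2$. The bounds follow from Proposition 5. Q.E.D.

## IV. Limits and Improvements

We first show that the term $L$ cannot be reduced.

**Proposition 6.** *For any sizes $J_k\ge2$ there are planar sets for which, however they are preprocessed, the following hold in the worst case over the matrices $B_k$.*

*(i) An algorithm which never errs, and whose branching and addressing depend on the $B_k$ only through comparisons, takes $\Omega(L)$ expected steps.*

*(ii) Suppose each set is stored in records of bounded size, reached by pointers from one entry record. An algorithm which must reach a record naming each positive variable reads $\Omega(L)$ records.*

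**Proof.** In set $k$ take $p_j=(j,j^2)$, $1\le j\le J_k$. Let $a_0$ and all $a_j$ vanish, and let $c_j=j^2-2i_kj$ for some $i_k\in\{1,\dots,J_k\}$. The unique optimum selects item $i_k$ from set $k$.

For (i), fix the random choices. The resulting ternary decision tree distinguishes $\prod_kJ_k$ inputs, so its average depth over them is $\Omega(L)$. Now average over the random choices.

For (ii), only $2^{O(t)}$ items are named within $t$ pointer steps of an entry record. Hence each $i_k$ can be chosen to require $\Omega(\log J_k)$ reads. Q.E.D.

The structures of Section II are of the kind described in (ii).

The constants in Theorem 1 grow rapidly with $d$. If only the flow of information is counted, the dependence becomes polynomial. Suppose that, as in decomposition methods, each set is held by a separate party and a coordinator knows $a_0$.

**Theorem 2.** *For arbitrary $d$, and with local computation unrestricted, (dMCK) can be solved exactly by exchanging an expected $(d+1)^{O(1)}L$ real numbers. The parties send only their set sizes, their columns and inequalities valid for their columns.*

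**Proof.** Take $D=m$. Each party runs the untabulated monitors of Proposition 1, and maximizes linear functions itself when asked. Make all leaves children of the root, and let the bracket of the root be $(S^0,S^1)$ itself. For each message to the root, choose one of its two parts by a fair coin and apply Proposition 4 at once.

A hit then reaches a leaf with probability at least $1/(12m)$. The count of hits in Proposition 5 therefore applies with $\rho_1=\rho_0/(12m)$, $\gamma=\rho_1/(8D+4)$ and $\sum_kT_k$ messages.

Here $1/\gamma$ is polynomial in $m$. A hull needs at most $J_k^D+2D$ inequalities, so $T_k=O(\gamma^{-1}D\log J_k)$. In $\mathbb R^q$ there are $\eta$-nets of size $O((q/\eta)\log(q/\eta))$, with an absolute constant [14]. Each display thus has size polynomial in $m$. Phase II makes an expected $O(m)$ calls of RAY, which gives the bound. Q.E.D.

For fixed $d$, Theorem 1 and Proposition 6 determine the number of reads in a pointer structure up to a constant factor. They determine the running time only up to the factor $K^\varepsilon$. Whether $O(L)$ steps suffice for arbitrary sets when $d\ge2$ is not settled here.

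## References

[1] Alon, N., I. Bárány, Z. Füredi and D. J. Kleitman, "Point Selections and Weak ε-Nets for Convex Hulls", Combinatorics, Probability and Computing 1 (1992).

[2] Barba, L. and S. Langerman, "Optimal Detection of Intersections Between Convex Polyhedra", Proc. SODA (2015); arXiv:1312.1001.

[3] Chazelle, B., "An Optimal Convex Hull Algorithm in Any Fixed Dimension", Discrete Comput. Geom. 10 (1993).

[4] Clarkson, K. L., "A Randomized Algorithm for Closest-Point Queries", SIAM J. Computing 17 (1988).

[5] Clarkson, K. L., "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small", JACM 42 (1995).

[6] Cslovjecsek, J., F. Eisenbrand, C. Hunkenschröder, L. Rohwedder and R. Weismantel, "Block-Structured Integer and Linear Programming in Strongly Polynomial and Near Linear Time", Proc. SODA (2021); arXiv:2002.07745.

[7] Dobkin, D. P. and D. G. Kirkpatrick, "Determining the Separation of Preprocessed Polyhedra: A Unified Approach", Proc. ICALP (1990).

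[8] Dobkin, D. P. and R. J. Lipton, "Multidimensional Searching Problems", SIAM J. Computing 5 (1976).

[9] Dong, S., H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, "Decomposable Non-Smooth Convex Optimization with Nearly-Linear Gradient Oracle Complexity", arXiv:2208.03811 (2022).

[10] Dyer, M. E., "An O(n) Algorithm for the Multiple-Choice Knapsack Linear Program", Mathematical Programming 29 (1984).

[11] Eppstein, D., "Dynamic Three-Dimensional Linear Programming", ORSA J. Computing 4 (1992).

[12] Gritzmann, P. and B. Sturmfels, "Minkowski Addition of Polytopes: Computational Complexity and Applications to Gröbner Bases", SIAM J. Discrete Math. 6 (1993).

[13] Grötschel, M., L. Lovász and A. Schrijver, "Geometric Algorithms and Combinatorial Optimization", Springer, 1988.

[14] Haussler, D. and E. Welzl, "ε-Nets and Simplex Range Queries", Discrete Comput. Geom. 2 (1987).

[15] Langberg, M. and L. J. Schulman, "Universal ε-Approximators for Integrals", Proc. SODA (2010).

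[16] Matoušek, J., "Approximations and Optimal Geometric Divide-and-Conquer", J. Comput. System Sci. 50 (1995).

[17] Shephard, G. C., "Combinatorial Properties of Associated Zonotopes", Canadian J. Math. 26 (1974).

[18] Zemel, E., "The Linear Multiple Choice Knapsack Problem", MSRR No. 434, Carnegie-Mellon University, 1979; Operations Research 28 (1980).

[19] Zemel, E., "An O(n) Algorithm for the Linear Multiple Choice Knapsack Problem and Related Problems", Information Processing Letters 18 (1984).
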